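\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{cor}{Corollary}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Short Proof of the Uteshev--Semenova Theorem\\
on the Bifacility Weber Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uteshev and Semenova solved by radicals the planar Weber problem for four
terminals and two facilities, assuming strict triangle inequalities for the
weights, two convexity conditions, and the positivity of five explicit
quantities. We deduce their theorem from the triangle inequality for five
complex numbers and from Cramer's rule. The proof uses no derivatives and
neither of the convexity conditions. For the same weights, and for terminals
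forming a convex quadrilateral numbered counterclockwise, we also show that
positivity of the five quantities is necessary for the optimal network to be
nondegenerate.
\end{abstract}

\section{Introduction}

Let four \textit{terminals} $\{P_j=(x_j,y_j)\}_{j=1}^4$ in the Euclidean plane
and positive \textit{weights} $m_1,\dots,m_4,m$ be given. The
\textit{bifacility Weber problem} asks for two points $W_1,W_2$, the
\textit{facilities}, at which the cost
\begin{equation}\label{F}
F(W_1,W_2)=m_1|W_1P_1|+m_2|W_1P_2|+m_3|W_2P_3|+m_4|W_2P_4|+m|W_1W_2|
\end{equation}
is least. The network is \textit{nondegenerate} if none of these five lengths
vanishes.

The problem goes back to Weber's book of 1909 \cite{Weber}. In its appendix,
Pick described a geometric construction of the facilities without proof.
Gilbert \cite{Gilbert} later used constructions of this kind for general
weighted trees. Uteshev and Semenova \cite[Theorem 4.1]{US} found explicit
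conditions under which the optimal facilities lie inside the quadrilateral
$P_1P_2P_3P_4$, together with formulae for their coordinates and for the cost.
Their proof starts from about a dozen identities left to direct verification.
It then substitutes the coordinates into the gradient of $F$, evaluates the cost
by a separate computation, locates the facilities by the signs of determinants,
and factors the $4\times4$ Hessian of $F$. We know of no other proof of the full
statement. According to \cite[Section 5]{US21}, the conference paper
\cite{US20} also proceeds by substitution into the gradient.

The present paper takes the opposite route. We first bound $F$ from below on the
whole of $\mathbb R^2\times\mathbb R^2$ by one application of the triangle
inequality. The formulae of \cite{US} then turn out to be Cramer's rule for the
case of equality. In this way the coordinates, the cost, global minimality and
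uniqueness are obtained together.

The ingredients of the bound are known. It amounts to two uses of Ptolemy's
inequality, with the usual proof by complex numbers. It is also an instance of
duality for location problems \cite{FC}, and a relative of Maxwell's length
formula \cite{GP}. For equal weights, Ivanov and Tuzhilin \cite{IT} give the
complex form of that formula and the corresponding linear lower bounds, and they
point out that weights can be introduced. The closest work is
\cite[Section 5]{US21}. There Uteshev and Semenova write Pick's auxiliary points
and the cost in the complex form used below, assuming in advance that the
network exists. Our contribution is to derive their whole theorem, existence
conditions included, from the case of equality.

Section \ref{SGeo} contains the bound, and Section \ref{SAn} the theorem and its
proof. No result of the cited papers is used. Section \ref{SPar} is a supplement
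which the proof does not need. It gives a converse for convex quadrilaterals,
and an example showing that one hypothesis on the weights, whose necessity was
left undecided in \cite{US}, is not necessary.

\section{Bifacility Case: Geometry}\label{SGeo}

\textbf{Assumption 1.} Throughout the paper,
\[
|m_1-m_2|<m<m_1+m_2,\qquad |m_3-m_4|<m<m_3+m_4 .
\]

Put
\begin{gather*}
a_1=m^2+m_1^2-m_2^2,\qquad a_2=m^2-m_1^2+m_2^2,\\
s=\sqrt{(m+m_1+m_2)(m-m_1+m_2)(m+m_1-m_2)(-m+m_1+m_2)}>0 .
\end{gather*}
Let $a_3,a_4,t$ arise from $a_1,a_2,s$ by the interchange of subscripts
\begin{equation}\label{swap}
1\leftrightarrow3,\qquad 2\leftrightarrow4 .
\end{equation}
Factoring $4m^2m_j^2-a_j^2$ as a difference of squares, one gets
\begin{equation}\label{heron}
a_j^2+s^2=4m^2m_j^2\quad(j=1,2),\qquad\text{while}\qquad a_1+a_2=2m^2 .
\end{equation}
The same holds for $a_3,a_4,t$. Hence the complex numbers
\[
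\omega_1=\frac{a_1-is}{2m^2},\quad \omega_2=\frac{a_2+is}{2m^2},\quad
\omega_3=\frac{a_3-it}{2m^2},\quad \omega_4=\frac{a_4+it}{2m^2}
\]
satisfy
\begin{equation}\label{omega}
\omega_1+\omega_2=\omega_3+\omega_4=1,\qquad |\omega_j|=m_j/m .
\end{equation}
We identify $P_j$ with $z_j=x_j+iy_j$. Other points $Q_k,V_k,W_k$ are likewise
identified with complex numbers $q_k,v_k,w_k$. Set
\[
q_1=\overline\omega_1z_1+\overline\omega_2z_2,\qquad
q_2=\overline\omega_3z_3+\overline\omega_4z_4 .
\]
These are Pick's auxiliary points, the apices of triangles erected on $P_1P_2$
and $P_3P_4$ with sides proportional to $m,m_1,m_2$ and to $m,m_3,m_4$.

\begin{theorem}\label{ThBound}
Under Assumption 1, any points $V_1,V_2$ satisfy
\begin{equation}\label{key}
q_1-q_2=\overline\omega_1(z_1-v_1)+\overline\omega_2(z_2-v_1)
+\overline\omega_3(v_2-z_3)+\overline\omega_4(v_2-z_4)+(v_1-v_2)
\end{equation}
and $F(V_1,V_2)\ge m|q_1-q_2|$. If $q_1\ne q_2$, equality holds iff each of the
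five summands in \eqref{key} is a nonnegative real multiple of $q_1-q_2$.
\end{theorem}

\textbf{Proof.} By \eqref{omega}, $v_1$ and $v_2$ cancel from the right-hand side
of \eqref{key}, and the moduli of the five summands add up to $F(V_1,V_2)/m$.
Apply the triangle inequality. \qed

\section{Bifacility Case: Analytics}\label{SAn}

The quantities $\tau_j,\eta_j,\delta_j,\delta$ below are those of
\cite[Theorem 4.1]{US}. We have only abbreviated repeated expressions; our $s$
and $t$ are written there as $\sqrt{\mathbf k_{12}}$ and $\sqrt{\mathbf k_{34}}$.

\begin{theorem}\label{ThMain}
Suppose that Assumption 1 holds. Define
\begin{align*}
A&=t(y_3-y_4)+a_1x_1+a_2x_2-a_3x_3-a_4x_4,\\
B&=s(x_1-x_2)+t(x_4-x_3)-a_3y_3-a_4y_4,
\end{align*}
\begin{align*}
\tau_1&=a_1A+s(B+2m^2y_2), &
\eta_1&=\bigl[(m^2-m_1^2-m_2^2)\tau_1-2m_1^2\tau_2\bigr]/s,\\
\tau_2&=a_2A-s(B+2m^2y_1), &
\eta_2&=\bigl[2m_2^2\tau_1-(m^2-m_1^2-m_2^2)\tau_2\bigr]/s,\\
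\delta_1&=\eta_2(x_1-x_2)+\tau_2(y_2-y_1), &
\delta_2&=\eta_1(x_1-x_2)+\tau_1(y_2-y_1).
\end{align*}
Define $\tau_j,\eta_j,\delta_j$ for $j=3,4$ by applying \eqref{swap}, and with it
$s\leftrightarrow t$, to all these formulae. Finally, let
\begin{align*}
\delta&=(\tau_1+\tau_2)(x_1-x_3)+(\eta_1+\eta_2)(y_1-y_3)
-\frac{a_1\delta_1}{s}-\frac{a_3\delta_3}{t},\\
\Delta&=(\tau_1+\tau_2)^2+(\eta_1+\eta_2)^2 .
\end{align*}
If $\delta_1,\delta_2,\delta_3,\delta_4,\delta$ are positive, then $\Delta>0$ and
the function \eqref{F} attains its global minimum at exactly one pair of points,
namely
\begin{equation}\label{W}
W_1=(x_1,y_1)-\frac{2m^2\delta_1}{s\Delta}\,(\tau_1,\eta_1),\qquad
W_2=(x_3,y_3)-\frac{2m^2\delta_3}{t\Delta}\,(\tau_3,\eta_3).
\end{equation}
Both are interior points of the convex hull of the terminals, and the minimal
cost is
\[
\mathfrak C=\frac{\sqrt\Delta}{4m^3}.
\]
\end{theorem}

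In \cite{US} it is assumed in addition that $P_1P_2P_3P_4$ is a convex
quadrilateral numbered counterclockwise, and that the \textit{weight
quadrilateral} is convex, which means
\begin{equation}\label{wq}
a_2/s+a_3/t>0,\qquad a_1/s+a_4/t>0 .
\end{equation}
The convex hull of the terminals is then $P_1P_2P_3P_4$ itself, so Theorem
\ref{ThMain} contains the theorem of \cite{US}.

\medskip
\textbf{Proof.} Put $\zeta_j=\tau_j+i\eta_j$ and $\zeta=4m^4(q_1-q_2)$.

\medskip
\textbf{(I)} We first show that the definitions of $\tau_j$ and $\eta_j$ mean
\begin{equation}\label{zeta}
\zeta_1=\omega_1\zeta,\qquad \zeta_2=\omega_2\zeta,\qquad
\zeta_3=-\omega_3\zeta,\qquad \zeta_4=-\omega_4\zeta .
\end{equation}
By the definition of $q_1$ and $q_2$, one has $\zeta=2m^2(X+iY)$ with
\[
X=A-s(y_1-y_2),\qquad Y=B+a_1y_1+a_2y_2 .
\]
Since $a_1+a_2=2m^2$, it follows that
\[
\tau_1=a_1X+sY,\qquad \tau_2=a_2X-sY,\qquad \tau_1+\tau_2=2m^2X .
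\]
Next, $m^2-m_1^2-m_2^2=a_1-2m_1^2=a_2-2m_2^2$, so that by \eqref{heron}
\begin{align*}
s\eta_1&=a_1\tau_1-4m^2m_1^2X=s(a_1Y-sX),\\
s\eta_2&=4m^2m_2^2X-a_2\tau_2=s(a_2Y+sX).
\end{align*}
Thus $\zeta_1=(a_1-is)(X+iY)$ and $\zeta_2=(a_2+is)(X+iY)$, which are the first
two equalities in \eqref{zeta}. The interchange \eqref{swap} turns $\zeta$ into
$-\zeta$ and gives the other two. In particular, $\zeta_1+\zeta_2=\zeta$ and
$\Delta=|\zeta|^2$. Also $\zeta\ne0$, since otherwise $\delta_1=0$.

\medskip
\textbf{(II)} We now find the five edges. This step uses only $\zeta\ne0$, and
not the signs of the deltas. Regard
$z_1-\lambda_1\zeta_1=z_2-\lambda_2\zeta_2$ as a system of two real linear
equations in $\lambda_1,\lambda_2$. Since
\[
\tau_1\eta_2-\tau_2\eta_1=\Im(\overline\zeta_1\zeta_2)
=\Delta\Im\bigl(\overline\omega_1(1-\omega_1)\bigr)=\frac{s\Delta}{2m^2}\ne0,
\]
Cramer's rule gives the unique solution $\lambda_j=2m^2\delta_j/(s\Delta)$,
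$j=1,2$. In the same way, $z_3-\lambda_3\zeta_3=z_4-\lambda_4\zeta_4$ has the
unique real solution $\lambda_j=2m^2\delta_j/(t\Delta)$, $j=3,4$. The two
intersection points so found are the points \eqref{W}. Therefore
\begin{equation}\label{edges}
z_j-w_1=\lambda_j\omega_j\zeta\quad(j=1,2),\qquad
w_2-z_j=\lambda_j\omega_j\zeta\quad(j=3,4).
\end{equation}
Take $v_1=w_1$, $v_2=w_2$ in \eqref{key}. The first four summands become
$\lambda_j|\omega_j|^2\zeta$, and the left-hand side is $\zeta/(4m^4)$. Hence the
fifth summand is a real multiple of $\zeta$ too:
\[
\lambda\zeta=w_1-w_2=z_1-z_3-(\lambda_1\omega_1+\lambda_3\omega_3)\zeta,
\qquad\lambda\in\mathbb R .
\]
Multiply by $\overline\zeta$ and take real parts:
\[
\lambda\Delta=\Re\bigl((z_1-z_3)\overline\zeta\,\bigr)
-\frac{a_1\delta_1}{s}-\frac{a_3\delta_3}{t}=\delta .
\]

\medskip
\textbf{(III)} The hypothesis thus says that $\lambda_1,\dots,\lambda_4,\lambda$
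are positive. So at $(W_1,W_2)$ all five summands in \eqref{key} are positive
multiples of $\zeta$. By Theorem \ref{ThBound}, this pair is a global minimizer,
and its cost is $m|q_1-q_2|=\sqrt\Delta/(4m^3)$. By the same theorem, the
summands are real multiples of $\zeta$ at any minimizer $(V_1,V_2)$. Then $v_1$
lies on the lines $z_j+\mathbb R\zeta_j$ for $j=1,2$, and $v_2$ lies on those for
$j=3,4$. Hence $v_1=w_1$ and $v_2=w_2$.

\medskip
\textbf{(IV)} It remains to locate the facilities. By \eqref{edges},
\[
\frac{z_1-w_1}{\lambda_1}+\frac{z_2-w_1}{\lambda_2}+\frac{w_2-w_1}{\lambda}
=\zeta_1+\zeta_2-\zeta=0 .
\]
The denominators are positive and $\zeta_1,\zeta_2$ are not parallel, so $W_1$ is
an interior point of the triangle $P_1P_2W_2$. Likewise, $W_2$ is an interior
point of the triangle $P_3P_4W_1$. Both facilities are therefore interior to the
convex hull of all six points. Every vertex of this polygon must then be a
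terminal, so it is the convex hull of the terminals. \qed

\medskip
The same computation justifies Pick's construction.

\begin{cor}
Under the hypotheses of Theorem \ref{ThMain}, the points $Q_1,W_1,W_2,Q_2$ lie
on a line in this order, and $\mathfrak C=m|Q_1Q_2|$. The facilities $W_1$ and
$W_2$ lie on the circumcircles of $P_1P_2Q_1$ and $P_3P_4Q_2$ respectively.
\end{cor}

\textbf{Proof.} At $(W_1,W_2)$, the first two summands in \eqref{key} add up to
$q_1-w_1$ and the next two to $w_2-q_2$. All five are positive multiples of
$\zeta$. This gives the first assertion, and also
$m|Q_1W_1|=m_1|P_1W_1|+m_2|P_2W_1|$. Since
$|P_1P_2|:|P_2Q_1|:|P_1Q_1|=m:m_1:m_2$, this is the case of equality in Ptolemy's
inequality, so $W_1$ lies on the circle through $P_1,P_2,Q_1$. The argument for
$W_2$ is the same. \qed

\section{Solution Analysis}\label{SPar}

We now examine which hypotheses of \cite[Theorem 4.1]{US} are necessary.

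\begin{theorem}\label{ThConv}
Suppose that Assumption 1 holds and that $P_1P_2P_3P_4$ is a convex quadrilateral
numbered counterclockwise. Then \eqref{F} attains its minimum at a nondegenerate
network iff $\delta_1,\delta_2,\delta_3,\delta_4,\delta$ are positive.
\end{theorem}

\textbf{Proof.} Sufficiency was shown in Section \ref{SAn}. Let $(V_1,V_2)$ be a
nondegenerate minimizer. Put $u=(v_1-v_2)/|v_1-v_2|$ and define $c_j$ by
\[
c_ju=\frac{m_j}{m}\,\frac{z_j-v_1}{|z_j-v_1|}\quad(j=1,2),\qquad
c_ju=\frac{m_j}{m}\,\frac{v_2-z_j}{|v_2-z_j|}\quad(j=3,4).
\]
Then $|c_j|=m_j/m$, and the vanishing of the gradient of $F$ reads
$c_1+c_2=c_3+c_4=1$. Two distinct circles meet in at most two points, so
$(c_1,c_2)$ equals $(\omega_1,\omega_2)$ or
$(\overline\omega_1,\overline\omega_2)$, and similarly for $(c_3,c_4)$.

In either case $c_1,c_2$ are not parallel, and neither are $c_3,c_4$. Hence each
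$V_k$ is interior to the triangle of its three neighbours. As in step (IV), both
points are interior to $P_1P_2P_3P_4$. The triangles $P_1P_2V_1$ and $P_3P_4V_2$
are therefore oriented counterclockwise, that is, $\Im(\overline c_1c_2)>0$ and
$\Im(\overline c_3c_4)>0$. This excludes the conjugate pairs, and $c_j=\omega_j$
for all $j$.

Now every summand in \eqref{key} is a positive multiple of $u$, and hence so is
$\zeta$. Thus $\zeta\ne0$, and $v_1,v_2$ satisfy relations of the form
\eqref{edges} and $v_1-v_2=\lambda\zeta$ with positive coefficients. By the
uniqueness in step (II), these coefficients are the ones computed there, which
have the signs of $\delta_1,\dots,\delta_4,\delta$. \qed

\medskip
The discussion after Theorem 4.1 in \cite{US} leaves open whether \eqref{wq} is
necessary for the existence of a nondegenerate optimal network. It is not.

\begin{example}
Minimize \eqref{F} for the convex configuration
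\[
\left\{\begin{array}{c|c|c|c|}
P_1=(-9,4) & P_2=(-1,-12) & P_3=(1,-12) & P_4=(9,4)\\
m_1=15 & m_2=13 & m_3=13 & m_4=15
\end{array}\ m=4\right\}.
\]
\end{example}

\textbf{Solution.} Here $a_1=a_4=72$, $a_2=a_3=-40$ and $s=t=96$. Thus
$a_2/s+a_3/t=-5/6$, and \eqref{wq} fails. Further, $q_1=-67$ and $q_2=67$. With
$N=34304$, one finds $\zeta=-4N$ and
\begin{gather*}
(\zeta_1,\zeta_2,\zeta_3,\zeta_4)=N\,(-9+12i,\ 5-12i,\ -5-12i,\ 9+12i),\\
\delta_1=\delta_4=16N,\qquad \delta_2=\delta_3=\delta=48N .
\end{gather*}
Theorem \ref{ThMain} gives $W_1=(-6,0)$, $W_2=(6,0)$ and $\mathfrak C=536$. As a
check, direct evaluation gives
$F(W_1,W_2)=2\,(15\cdot5+13\cdot13)+4\cdot12=536=m|Q_1Q_2|$. \qed

\section{Conclusions}

The theorem of Uteshev and Semenova describes the case of equality in the
triangle inequality for the sum \eqref{key}. Its five positivity conditions say
that the five summands point in the direction of their sum. Only Assumption 1 is
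needed for these conditions to be sufficient. If, in addition, the terminals form
a convex quadrilateral numbered counterclockwise, the conditions characterize
the configurations whose optimal network is nondegenerate.

\begin{thebibliography}{9}

\bibitem{FC} R.\,L. Francis, A.\,V. Cabot, Properties of a multifacility location
problem involving Euclidean distances, \textit{Naval Res. Logist. Quart.} 19
(1972) 335--353.

\bibitem{Gilbert} E.\,N. Gilbert, Minimum cost communication networks,
\textit{Bell System Tech. J.} 46 (1967) 2209--2227.

\bibitem{GP} E.\,N. Gilbert, H.\,O. Pollak, Steiner minimal trees,
\textit{SIAM J. Appl. Math.} 16 (1968) 1--29.

\bibitem{IT} A.\,O. Ivanov, A.\,A. Tuzhilin, The length of a minimal tree with a
given topology: generalization of Maxwell formula, arXiv:1101.2117 (2011).

\bibitem{US} A.\,Yu. Uteshev, E.\,A. Semenova, Geometry and analytics of the
multifacility Weber problem, arXiv:1912.12973 (2019).

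\bibitem{US20} A.\,Yu. Uteshev, E.\,A. Semenova, Analytics of the multifacility
Weber problem, \textit{Lecture Notes in Comput. Sci.} 12251, Springer, 2020,
395--411.

\bibitem{US21} A.\,Yu. Uteshev, E.\,A. Semenova, Length of a full Steiner tree as
a function of terminal coordinates, arXiv:2102.03303 (2021).

\bibitem{Weber} A. Weber, \textit{\"Uber den Standort der Industrien. Bd.~1: Reine
Theorie des Standorts}, with a mathematical appendix by G. Pick, T\"ubingen, 1909.

\end{thebibliography}

\end{document}
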